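# Factorial Transients in Gradient Estimation with Circular Sensor Formations

Claude

*Autonomous unpublished manuscript*

*A robot team can estimate the gradient of a signal with Gaussian radial basis function weights that are recomputed from the sensor positions. This paper asks how accurately a circular formation must be placed or localized for the method to work. We let the number $n$ of sensors grow, with the radius and the kernel width fixed. For nondegenerate random position errors of size $(n!)^{-\tau/2}$, $\tau>0$, the squared error of the weights is $(n!)^{F(\tau)+o(1)}$ in probability, with $F$ explicit. In the plane, $F(\tau)=\max_{j\ge1}\min\{j\tau,1/j-\tau\}$, which has infinitely many peaks and is negative only for $\tau>1$. The same exponent governs the distributed estimator of Atanasov, Le Ny and Pappas after $(n!)^\tau$ rounds, on any connected graph with Metropolis weights, for a free-space radio signal from a randomly placed source. In that setting the estimator needs $(n!)^{1+o(1)}$ rounds to settle. A regularized version reaches the same direction in polynomially many rounds.*

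## 1 Introduction

A team of robots can climb toward the source of a signal by comparing measurements taken at different places. A common arrangement is a circle. Its symmetry cancels the constant and quadratic parts of the field and leaves a simple formula for the gradient at the center [1]. Real formations are never exact, however, and robots without global localization must estimate their shape from noisy data.

Atanasov, Le Ny and Pappas [2] address both difficulties by recomputing finite-difference (FD) weights from Gaussian radial basis functions (RBFs) at every stop. Each sensor estimates the formation with a distributed filter and evaluates its own weight at its own estimate. They identify the limit of this procedure and simulate it on a ring of ten sensors. In this paper, we ask how long a large ring takes to reach that limit. The positions converge at the usual square-root rate, and the limiting weights are small and explicit, so one might expect a polynomial answer. The answer is factorial. Moreover, there are long stretches during which better localization makes the gradient estimate worse.

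Misplaced robots are treated by Acuaviva et al. [3], whose weights are linear in the relative positions, up to normalization, and involve no matrix inversion. The poor conditioning of Gaussian kernel matrices is well known; see Karvonen and Oates [4] for a recent account. Bounds in terms of the separation distance [5] cannot distinguish a ring from a slightly perturbed ring. The work closest to ours concerns the flat limit, where nodes on algebraic curves are known to be exceptional [6, 7]. Barthelmé and Usevich [8] and Diab and Batenkov [9] determine the orders of the eigenvalues in that limit, the latter allowing nodes on algebraic varieties. These results keep the node set fixed and do not describe the passage from a curve to general position.

Error curves with several peaks are known in regression as multiple descent [10]. Mel and Ganguli [11] explain them by the successive resolution of separated scales as the sample grows. A mechanism of this kind appears below, with scales given by powers of the distance from the circle. Our proof needs the least singular value of a random block Krylov matrix. Such matrices are studied in [12, 13] for independent starting vectors, and we borrow from that literature the use of anti-concentration for a determinant. Our starting vectors are powers of the same random displacements, which may be correlated across sensors.

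**Contributions**: For a ring of fixed radius and a fixed kernel width, under random perturbations satisfying (A1)–(A2) below, we find the *exact exponents* of the least eigenvalue of the kernel matrix and of the error in the weights as $n\to\infty$. To our knowledge, neither was known. We show that the distributed estimator of [2] has the same error exponent on *every connected graph* with suitable symmetric averaging weights, for a free-space radio signal with a random source. Finally, we observe that standard regularization removes the transient without changing the limiting direction.

Sec. 2 states the two problems. Sec. 3 treats a single perturbed formation and Sec. 4 the distributed estimator. Sec. 5 applies the results to radio signals and gives the remedy. The longer proofs are in the appendices.

## 2 Problem Formulation

Consider $n\ge3$ sensors at distinct positions $x=(x_1,\dots,x_n)$ in $\mathbb R^d$, $d\ge2$, with centroid $m$. We choose the unit of length so that the Gaussian kernel is $K(a,b)=e^{-|a-b|^2/2}$. The FD weights of [2] are
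$$W(x)=R(x)^T\Phi(x)^{-1}\in\mathbb R^{d\times n},\tag{1}$$
where $\Phi_{il}=K(x_i,x_l)$ and the $i$th row of $R$ is $K(x_i,m)(x_i-m)^T$. Given measurements $z\in\mathbb R^n$, the gradient estimate is $W(x)z$. The weights are invariant under translations of the team. Matrix norms are operator norms.

Fix $r>0$. The *ring* is the formation
$$x_i^*=r\bigl(\cos\tfrac{2\pi i}{n},\ \sin\tfrac{2\pi i}{n},\ 0,\dots,0\bigr).$$
The matrix $\Phi(x^*)$ is circulant. The nonzero columns of $R(x^*)$ are eigenvectors with eigenvalue $\lambda_1\sim ne^{-r^2}I_1(r^2)$, where $I_1$ is the modified Bessel function. Hence $W^*:=W(x^*)$ satisfies
$$W^*z=\frac{e^{-r^2/2}}{\lambda_1}\sum_{i=1}^n z_ix_i^*,\qquad \|W^*\|=O(n^{-1/2}).\tag{2}$$
Up to a positive factor, this is the circular-formation rule of [1]. For $d\ge3$ it estimates the part of the gradient in the plane of the ring.

**Problem 2.1 (Sensitivity of the Ring).** Let $x=x^*+\eta e$, where $e=(e_1,\dots,e_n)$ is random and $\eta=\eta_n\to0$. Determine the size of $W(x)-W^*$ as $n\to\infty$.

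The appropriate scale for $\eta$ turns out to be
$$\frac{\log \eta^{-2}}{\log n!}\longrightarrow\tau .\tag{3}$$

In the distributed setting, the team stands at $x^*$ but does not know it. After $k$ rounds, sensor $i$ holds an estimate $\hat x^i(k)$ of the formation and the average $\bar z_i(k)$ of its signal measurements. Let $\widehat W(k)$ be the matrix whose $i$th column is the $i$th column of $W(\hat x^i(k))$. The team's estimate in [2] is
$$\hat g(k)=\widehat W(k)\,\bar z(k).\tag{4}$$
For fixed $n$, it converges in probability to $g_\infty=W^*h$, where $h\in\mathbb R^n$ contains the noise-free signal values.

**Problem 2.2 (Settling Time).** Determine the size of $\hat g(k)-g_\infty$ as a function of $n$ and $k$.

Throughout, $d$ and $r$ are fixed. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $k$ and may change between formulas.

## 3 Perturbed Circular Formations

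### 3.1 The Exponents

We first motivate the answer. Describe a point near the circle by an angle $\theta$ and a normal displacement $\nu\in\mathbb R^{d-1}$. Functions built from the kernel expand in modes $\nu^\alpha e^{\mathrm ip\theta}$, with $\alpha\in\mathbb N_0^{d-1}$ and $p\in\mathbb Z$. At the perturbed sensors, such a mode has squared size about
$$\eta^{2|\alpha|}/|p|!\ \approx\ (n!)^{-\tau|\alpha|-|p|/n}.$$
A team of $n$ sensors should resolve the $n$ largest modes. For $\tau>0$, the cutoff is then $(n!)^{-s}$, where $s=s(\tau)$ is the unique solution of
$$\sum_{\alpha\in\mathbb N_0^{d-1}}\bigl(s-\tau|\alpha|\bigr)_+=\frac12 .\tag{5}$$

Values on a circle do not determine the gradient at its center, and each further normal derivative carries new information about it. The weights (1) try to extract this information from the tiny displacements. The resulting amplification is greatest when a new normal derivative just becomes resolvable, that is, when $s$ is a multiple of $\tau$. Accordingly, define
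$$F(\tau)=s-\min_{j\ge1}|s-j\tau|,\tag{6}$$
where $j$ ranges over the integers.

### 3.2 Sensitivity Analysis

We assume that there are deterministic numbers $B=B_n\ge1$, with $\log B=o(\log\eta^{-1})$, such that:

- **(A1)** $\mathbb P(\max_i|e_i|>B)\to0$.
- **(A2)** For every nonempty set $I$ of sensors, $(e_i)_{i\in I}$ has a joint density bounded by $B^{|I|}$.

The errors need not be independent or centered. Independent standard Gaussian errors qualify whenever $\eta\le n^{-c}$. For $\tau>0$, so does every centered Gaussian vector whose covariance has eigenvalues in $[n^{-C},n^C]$. The following result is proved in Appendix A.

**Theorem 1.** *Suppose that (3), (A1) and (A2) hold.*

*(i) If $0<\tau<\infty$, then, in probability,*
$$\frac{\log\lambda_{\min}(\Phi(x))}{\log n!}\to-s(\tau),\qquad \frac{\log\|W(x)-W^*\|^2}{\log n!}\to F(\tau).$$

*(ii) If $\tau=0$ and $\eta\le n^{-c}$, then $\eta^{N}\|W(x)\|\to\infty$ in probability for every fixed $N$.*

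To read the exponent, put $j=\lceil s/\tau\rceil$. For $\tau\ge1/2$ we have $s=1/2$, $j=1$ and $F=1-\tau$. For $\tau<1/2$ we have $j\ge2$ and
$$F=\max\{(j-1)\tau,\ 2s-j\tau\}>0 .$$
Thus, in every dimension, $F$ changes sign only at $\tau=1$.

In the plane, the index $j$ corresponds to $\frac1{j(j+1)}\le\tau<\frac1{j(j-1)}$, and (5) gives $2s=1/j+(j-1)\tau$. Therefore
$$F(\tau)=\max_{j\ge1}\ \min\Bigl\{j\tau,\ \frac1j-\tau\Bigr\}\qquad(d=2).\tag{7}$$
This function has a peak of height $1/(j+1)$ at $\tau=1/(j(j+1))$ for every $j\ge1$. It is linear between consecutive entries of the following table.

| $\tau$ | $1/12$ | $1/9$ | $1/6$ | $1/4$ | $1/2$ | $1$ |
|---|---|---|---|---|---|---|
| $F(\tau)$ | $1/4$ | $2/9$ | $1/3$ | $1/4$ | $1/2$ | $0$ |

Thm. 1 also applies when $x$ is the true formation and is known exactly. Independent measurement noise of unit variance then gives the gradient estimate a total variance, conditional on $x$, of $(n!)^{F(\tau)+o(1)}$ for $0<\tau<1$. On the exact ring, this variance is $O(1/n)$.

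## 4 Distributed Algorithm

### 4.1 Preliminaries on Distributed Localization

We recall the estimator of [2]. The sensors communicate over an undirected graph. In every round, sensor $i$ measures $x_l^*-x_i^*$ for each neighbor $l$, with noise $\mathcal N(0,E_{il})$. The noises are independent across rounds and ordered pairs.

Let $\vartheta\in\mathbb R^{(n-1)d}$ list the positions relative to sensor 1. The stacked measurements of sensor $i$ have the form $\rho_i(k)=H_i\vartheta+\epsilon_i(k)$, with noise covariance $E_i$. The sensor updates
$$\begin{aligned}\omega_{i,k+1}&=\sum_l a_{il}\,\omega_{l,k}+H_i^TE_i^{-1}\rho_i(k),\\ \Omega_{i,k+1}&=\sum_l a_{il}\,\Omega_{l,k}+H_i^TE_i^{-1}H_i,\end{aligned}\tag{8}$$
and sets $\hat x^i(k)=(0,\Omega_{i,k}^{-1}\omega_{i,k})$.

### 4.2 Convergence Analysis

We make the following assumptions.

- **(A3)** The graph is connected. The matrix $A=[a_{il}]$ is symmetric and stochastic. Its entries are at least $n^{-C}$ on the edges and the diagonal, and zero elsewhere.
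- **(A4)** The eigenvalues of the $E_{il}$ lie in $[c,C]$. The initial values in (8) are deterministic, with norms at most $n^C$.

The Metropolis weights $a_{il}=1/(1+\max\{\deg i,\deg l\})$ satisfy (A3) on every connected graph.

Thm. 1 does not apply directly to $\widehat W(k)$, because each column is computed from a different estimate. Appendix B shows that this disagreement is of lower order.

**Theorem 2.** *Suppose that (A3) and (A4) hold and that $k=k_n$ satisfies $\log k/\log n!\to\tau\in(0,\infty)$. Then, in probability,*
$$\frac{\log\|\widehat W(k)-W^*\|^2}{\log n!}\to F(\tau).$$

The exponent does not depend on the graph. In particular, all-to-all communication does not improve it.

## 5 Applications

### 5.1 Radio Source Seeking

Large errors in the weights could in principle cancel on a smooth signal. We show that they do not cancel for the free-space received signal strength model of [2],
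$$z_i(k)=h_i(y)+v_i(k),\qquad h_i(y)=c_0-c_1\log|x_i^*-y|,\tag{9}$$
where $c_0$ and $c_1\ne0$ are fixed. We assume:

- **(A5)** The source position $y$ has a fixed probability density on $\mathbb R^d$ and is independent of the localization noise. Given $y$, the $v_i(k)$ are independent, have mean zero, and have variance at most $C$.

The next result is proved in Appendix C.

**Theorem 3.** *Suppose that the signal is (9), that (A3)–(A5) hold, and that $\log k/\log n!\to\tau\in(0,\infty)$. Then, in probability,*
$$\frac{\log|\hat g(k)-g_\infty|^2}{\log n!}\to F(\tau).$$
*In particular, the error tends to infinity for $\tau<1$ and to zero for $\tau>1$.*

In [2], the sum (4) is tracked by a consensus filter. When that filter starts from the zero state, the average of the sensors' rescaled outputs equals $\hat g(k)$ in every round. The lower bound in Thm. 3 therefore holds for at least one sensor's output as well.

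### 5.2 Regularized Weights

Adding a multiple of the identity to a kernel matrix is a standard remedy for poor conditioning [4]. On the ring it only rescales the limit, and the factor can be absorbed in the step size. Define
$$W_{\rm reg}(x)=R(x)^T\bigl(\Phi(x)+nI\bigr)^{-1},$$
and let $\hat g_{\rm reg}(k)$ be (4) with $W_{\rm reg}$ in place of $W$. Put $\kappa_n=\lambda_1/(\lambda_1+n)$, which has a positive limit.

**Theorem 4.** *Suppose that the signal is (9) and that (A3)–(A5) hold. There is a constant $C_0$ such that, for any $k=k_n\ge n^{C_0}$, with probability tending to one,*
$$|\hat g_{\rm reg}(k)-\kappa_ng_\infty|^2\le n^{C_0}/k .$$

**Proof.** The eigenvector property behind (2) gives $W_{\rm reg}(x^*)=\kappa_nW^*$. The entries of $R$ and $\Phi$ are bounded and Lipschitz with respect to $\max_i|x_i-x_i'|$, and $\|(\Phi+nI)^{-1}\|\le1/n$. The resolvent identity then gives
$$\|W_{\rm reg}(x)\|\le Cn^{-1/2},\qquad \|W_{\rm reg}(x)-W_{\rm reg}(x')\|\le Cn^{-1/2}\max_i|x_i-x_i'|.$$
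By (20) in Appendix B and Chebyshev's inequality, all localization errors and averaged signal noises are at most $n^Ck^{-1/2}$ with probability tending to one. Since $y$ has a fixed density, its distance from the circle lies in $[1/n,n]$ with probability tending to one. In that case $\max_i|h_i(y)|\le C\log n$. Substituting these bounds in (4) proves the claim. $\blacksquare$

## 6 Conclusion

This paper determined, at the scale of powers of $n!$, how Gaussian FD weights respond to small random deviations from a ring. The weights treat position errors as a chance to measure normal derivatives. In the plane, each such derivative produces its own peak. Under (A3)–(A5), the distributed estimator inherits this behavior and has a factorial settling time, which regularization reduces to a polynomial one.

The results are asymptotic, with the ratio of radius to kernel width fixed. They do not resolve factors of size $C^n$ and so make no prediction for the ten-sensor simulations in [2]. For $\tau=0$ we have only a lower bound, and only for weights computed from a single configuration. Sharp estimates in that range, and the corresponding exponents for spherical formations, are left open.

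## Appendix A: Proof of Thm. 1

Until Sec. A.5, let $0<\tau<\infty$. Put $L=\log n!$. We write $X\prec Y$ if $\mathbb P(X>e^{\varepsilon L}Y)\to0$ for every $\varepsilon>0$. Equivalently, $X\le e^{o(L)}Y$ with probability tending to one, for some deterministic $o(L)$. This relation ignores factors $C^n$ and fixed powers of $B$. Set
$$\sigma=e^{-sL/2},\qquad G=e^{FL/2},\qquad j=\lceil s/\tau\rceil .$$
Since $(j-1)\tau<s\le j\tau$ and $F>s-\tau$, for large $n$ we have
$$\eta^j\prec\sigma,\qquad \sigma\eta^{1-j}\le e^{-cL},\qquad \eta/\sigma\le e^{-cL}G.\tag{10}$$

We work on the event $\max_i|e_i|\le B$. Introduce the coordinates
$$\chi(\theta,\nu)=\bigl((r+\nu_1)\cos\theta,\ (r+\nu_1)\sin\theta,\ \nu_2,\dots,\nu_{d-1}\bigr),$$
and write $x_i=\chi(\theta_i,\eta\xi_i)$ and $\zeta_i=e^{\mathrm i\theta_i}$. Then $|\xi_i|\le B$, and $\theta_i$ is within $C\eta B$ of the nominal angle $\theta_i^*$.

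In Secs. A.1 and A.2, the only property of the nominal angles that we use is their separation by at least $\pi/n$. It implies that the $q$th nearest neighbor of $\zeta_i$ is at distance at least $cq/n$, so
$$\prod_{l\ne i}\min\{1,|\zeta_i-\zeta_l|\}\ge e^{-Cn}.\tag{11}$$
Define the vectors $V_{\alpha p}=(\xi_i^\alpha\zeta_i^p)_{i\le n}$. They satisfy $\|V_{\alpha p}\|\le\sqrt nB^{|\alpha|}$.

### A.1 A random matrix estimate

**Lemma 1.** *Fix a finite set $\mathcal A\subset\mathbb N_0^{d-1}$ containing $0$, and numbers $b_\alpha>0$. Let $M$ have the columns $V_{\alpha p}$ with $\alpha\in\mathcal A$ and $|p|\le b_\alpha n$.*

*(a) If $\sum b_\alpha<1/2$, then $1\prec\min_{\|P\|=1}\|MP\|$.*

*(b) If $\sum b_\alpha>1/2$, then $1\prec\min_{\|u\|=1}\|u^TM\|$.*

**Proof.** We first bound a determinant. We then show that one small singular value of $M$ would force a square matrix to have many.

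*Square matrices.* Let $S$ have the columns $V_{\alpha p}$, $\alpha\in\mathcal A$, where $p$ runs through a prescribed interval of $n_\alpha\ge0$ integers and $\sum n_\alpha=n$. Put $J=1+\max_{\mathcal A}|\alpha|$. For fixed angles, $\det S$ is a polynomial in the $n(d-1)$ coordinates of $\xi$, of degree at most $J$ in each.

Its Laplace expansion runs over the partitions of the rows into sets $I_\alpha$ of sizes $n_\alpha$. Different partitions give different monomials $\prod_\alpha\prod_{i\in I_\alpha}\xi_i^\alpha$. The coefficient of such a monomial has the modulus of a product of Vandermonde determinants. By (11), this modulus is at least $e^{-Cn^2}$.

A monic complex polynomial $P$ of degree at most $J$ satisfies
$$\int_{-B}^B|P(t)|^{-1/(2J)}dt\le2B+4J .$$
Indeed, the integrand is at most $\max\{1,\varrho^{-1/2}\}$, where $\varrho$ is the distance to the nearest root. Integrate one variable at a time, passing each time to the leading coefficient. This gives
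$$\int_{[-B,B]^{n(d-1)}}|\det S|^{-1/(2J)}d\xi\le(2B+4J)^{n(d-1)}e^{Cn^2}.$$

With $t_i=(\theta_i-\theta_i^*)/\eta$, we have $|t_i|\le CB$ and $de_i=(r+\eta\xi_{i,1})\,dt_i\,d\xi_i$. Hence, by (A2),
$$\mathbb E\bigl[|\det S|^{-1/(2J)};\ \max_i|e_i|\le B\bigr]\le(CB)^{Cn}e^{Cn^2}=e^{o(nL)}.$$
Markov's inequality gives $\mathbb P(|\det S|<e^{-\varepsilon nL})\to0$ for every $\varepsilon>0$.

Let $q=\lfloor cn\rfloor$ with a fixed $c\in(0,1)$, and let $\varsigma_q(S)$ be the $q$th smallest singular value. Since $|\det S|\le\varsigma_q(S)^q(nB^J)^n$, we conclude that
$$1\prec\varsigma_q(S).\tag{12}$$

*Part (a).* For small $c$, we can extend each frequency interval of $M$ to the right by at least $q$ so as to obtain a square matrix $S$. Identify a coefficient vector with a tuple $P=(P_\alpha)$ of Laurent polynomials, so that $(MP)_i=\sum_\alpha\xi_i^\alpha P_\alpha(\zeta_i)$. Norms of polynomials are Euclidean norms of their coefficients.

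For a polynomial $Q$ of degree less than $q$, we have $(S(QP))_i=Q(\zeta_i)(MP)_i$. Thus
$$\|S(QP)\|\le\sqrt n\,\|Q\|\,\|MP\|.$$
The Mahler measure $\mathcal M$ is multiplicative and satisfies $\mathcal M(Q)\le\|Q\|\le2^{\deg Q}\mathcal M(Q)$ [14]. It follows that $\|QP\|\ge2^{-n}\|Q\|\|P\|$. For $P\neq0$, the vectors $QP$ form a space of dimension $q$. Therefore $\varsigma_q(S)\le2^n\sqrt n\,\|MP\|/\|P\|$, and (12) proves (a).

*Part (b).* For small $c$, we can shorten each frequency interval from the right by at least $q$ so as to obtain a square matrix $S$. Let $\|u\|=1$ and $t=\|u^TM\|$. For $\deg Q<q$, put $u_Q=(Q(\zeta_i)u_i)_i$. Multiplication by $Q$ shifts the frequencies of $S$ within those of $M$, so
$$\|u_Q^TS\|\le\sqrt n\,\|Q\|\,t .$$

Let $I$ index the $q$ largest entries of $u$ in modulus. Let $i_0$ index the largest, and put $\mu=\min_{i\in I}|u_i|$. Test $u$ against
$$\zeta^{p_0}\prod_{l\in I\setminus\{i_0\}}(\zeta-\zeta_l),$$
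where $p_0$ is the lowest frequency in the block $\alpha=0$ of $M$. Since $|u_{i_0}|\ge n^{-1/2}$, (11) yields $n^{-1/2}e^{-Cn}\le2^n(t+n\mu)$. So either $t\ge e^{-Cn}$ or $\mu\ge e^{-Cn}$.

In the second case, Lagrange interpolation on $I$ and (11) give $\|u_Q\|\ge e^{-Cn}\|Q\|$. Hence $\varsigma_q(S)\le e^{Cn}t$. In both cases $t\ge e^{-Cn}\min\{1,\varsigma_q(S)\}$, and (12) proves (b). $\blacksquare$

### A.2 What the formation resolves

The complex reproducing kernel Hilbert space $\mathcal H$ of $K$ consists of the functions
$$f(a)=e^{-a\cdot a/2}\sum_\gamma c_\gamma a^\gamma,\qquad \|f\|^2=\sum_\gamma\gamma!\,|c_\gamma|^2<\infty;$$
see [15]. Inner products are linear in the first argument. By the Cauchy–Schwarz inequality, $|f(a)|\le\|f\|e^{|a|^2}$ on $\mathbb C^d$.

Expand $f(\chi(\theta,\nu))=\sum_{\alpha,p}f_{\alpha p}\nu^\alpha e^{\mathrm ip\theta}$. Cauchy's estimates on $|\nu_l|\le1$ and $|\operatorname{Im}\theta|\le\frac12\log(|p|+1)$ give
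$$|f_{\alpha p}|\le C^{|p|+1}(|p|!)^{-1/2}\|f\|.\tag{13}$$
Let $\Lambda_{\alpha p}\in\mathcal H$ represent the functional $f\mapsto f_{\alpha p}$. The vector of samples of $f$ is
$$f(x):=(f(x_i))_i=\sum_{\alpha,p}f_{\alpha p}\,\eta^{|\alpha|}V_{\alpha p}.\tag{14}$$

Define $\Psi:\mathbb C^n\to\mathcal H$ by $\Psi u=\sum_iu_iK(x_i,\cdot)$. Then $\langle f,\Psi u\rangle=u^*f(x)$ and $\Psi^*\Psi=\Phi$. The pseudoinverse is $\Psi^+f=\Phi^{-1}f(x)$. We will use Wedin's identity [16] for injective maps $X,Y:\mathbb C^n\to\mathcal H$:
$$Y^+-X^+=-Y^+(Y-X)X^++(Y^*Y)^{-1}(Y-X)^*(I-XX^+).\tag{15}$$
It follows from $Y^+Y=I$ and $X^*(I-XX^+)=0$.

**Lemma 2.** *(a) $\|\Psi^+\|\prec1/\sigma$.*

*(b) For $|\alpha|\le j$ and $|p|\le1$, there is a random vector $u_{\alpha p}$ with*
$$\|u_{\alpha p}\|\prec1,\qquad\|\Psi u_{\alpha p}-\eta^{|\alpha|}\Lambda_{\alpha p}\|\prec\sigma .$$
*With probability tending to one, $u_{\alpha p}^*V_{\alpha p}=1$ and $u_{\alpha p}^*V_{\alpha'p'}=0$ for all other pairs with $|\alpha'|\le j$ and $|p'|\le1$.*

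*(c) Let $x'$ be any random configuration with $\max_i|x_i'-x_i|\prec\eta^2$, and let $\Psi'$ be its map. Then $\|\Psi'^+-\Psi^+\|\prec\eta/\sigma$.*

**Proof.** Fix a small $\varepsilon>0$.

*(a)* Take $b_\alpha=s-\tau|\alpha|+\varepsilon$ for $|\alpha|<j$. By (5), Lemma 1(b) applies to the resulting matrix $M$. To each of its columns, associate the function
$$\phi_{\alpha p}(a)=\eta^{-|\alpha|}e^{(r^2-|a|^2)/2}\Bigl(\frac{a_1\pm\mathrm ia_2}{r}\Bigr)^{|p|}\Bigl(\frac{a_1^2+a_2^2-r^2}{2r}\Bigr)^{\alpha_1}a_3^{\alpha_2}\cdots a_d^{\alpha_{d-1}},$$
where the sign is that of $p$. Uniformly over the columns,
$$\|\phi_{\alpha p}\|\le\eta^{-|\alpha|}C^n\sqrt{(|p|+2j)!}\prec e^{\varepsilon L}/\sigma,\qquad \phi_{\alpha p}(x_i)=\xi_i^\alpha\zeta_i^p\bigl(1+O(n\eta B)\bigr).$$
The matrix $\widetilde M$ with columns $\phi_{\alpha p}(x)$ therefore satisfies $\|\widetilde M-M\|\prec\eta$, and it inherits the bound of Lemma 1(b). Uniformly in $u$,
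$$\|u\|\prec\|u^*\widetilde M\|\prec e^{\varepsilon L}\sigma^{-1}\|\Psi u\|.$$
Since $\varepsilon$ is arbitrary, (a) follows.

*(b)* Now take $b_\alpha=(1-\varepsilon)(s-\tau|\alpha|)$ for $|\alpha|<j$ and $b_\alpha=\varepsilon^2$ for $|\alpha|=j$. For small $\varepsilon$, Lemma 1(a) applies to this new matrix $M$. Let $\mathcal T$ be the set of all pairs $(\alpha,p)$ that do not index one of its columns. Then
$$\sum_{(\alpha,p)\in\mathcal T}(1+|p|)(4\eta B)^{|\alpha|}\frac{C^{|p|+1}}{\sqrt{|p|!}}\prec e^{\varepsilon L}\sigma .\tag{16}$$
Indeed, a block with $|\alpha|<j$ contributes $\prec\eta^{|\alpha|}e^{-b_\alpha L/2}$. The blocks with $|\alpha|\ge j$ together contribute $\prec\eta^j\prec\sigma$.

Let $u_{\alpha p}$ be the $(\alpha,p)$ column of $M(M^*M)^{-1}$. It has norm $\prec1$ and is biorthogonal to the columns of $M$. By (14), only the terms in $\mathcal T$ contribute to $u_{\alpha p}^*f(x)-\eta^{|\alpha|}f_{\alpha p}$. By (13) and (16), their sum is $\prec e^{\varepsilon L}\sigma$ uniformly over $\|f\|\le1$. Letting $\varepsilon$ decrease slowly enough with $n$ proves (b).

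*(c)* After enlarging $B$, we may assume that $|x_i'-x_i|\le B\eta^2$. Then $|\xi_i'-\xi_i|\le B\eta$ and $|\theta_i'-\theta_i|\le\eta$, so
$$\|V_{\alpha p}'-V_{\alpha p}\|\le\sqrt n\,\eta\,(1+|p|)(4B)^{|\alpha|}.$$
Both matrices used above thus change by $\prec\eta$ and keep their singular value bounds. In particular, (a) holds for $\Psi'$.

With $M$ as in (b), put $T=I+M'(M'^*M')^{-1}(M-M')^*$. Then $M'^*T=M^*$ and $\|T-I\|\prec\eta$. In the expansion of $(Tu)^*f(x')-u^*f(x)$, all terms outside $\mathcal T$ cancel. Each remaining term gains a factor $\prec\eta$, so (16) gives
$$\|\Psi'T-\Psi\|\prec e^{\varepsilon L}\eta\sigma .$$
By (15) and (a), $\|T^{-1}\Psi'^+-\Psi^+\|\prec e^{\varepsilon L}\eta/\sigma$. Also $\|(I-T^{-1})\Psi'^+\|\prec\eta/\sigma$. Since $\varepsilon$ is arbitrary, (c) follows. $\blacksquare$

### A.3 Every normal derivative is informative

Let $\mathcal I_q\subset\mathcal H$ consist of the functions with $f_{\alpha p}=0$ whenever $|\alpha|<q$. These are the functions that vanish to order $q$ on the circle. Let $\Pi_q$ be the orthogonal projection onto $\mathcal I_q$, and put
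$$\mathcal J_q=\operatorname{span}\{\Lambda_{\alpha p}:|\alpha|<q,\ |p|\le1\}.$$
The function $D_l(a)=a_le^{-|a|^2/2}$ represents the $l$th partial derivative at the origin. Put $D=D_1+\mathrm iD_2$. None of these objects depends on $n$.

**Lemma 3.** *Let $q\ge1$. Then $D_l-\Pi_qD_l\in\mathcal J_q$ for every $l$. The function $\Pi_qD$ contains only the frequency $p=1$, and $\Pi_qD\notin\mathcal I_{q+1}$.*

**Proof.** Rotations in the plane of the ring act unitarily on $\mathcal H$. They split it into orthogonal subspaces $\mathcal H_p$ of angular frequency $p$, and $\Lambda_{\alpha p}\in\mathcal H_p$. The space $\mathcal I_q^\perp$ is the closed span of the $\Lambda_{\alpha p}$ with $|\alpha|<q$. Since $D_l\in\mathcal H_{-1}+\mathcal H_0+\mathcal H_1$ and $D\in\mathcal H_1$, the first two claims follow.

Write $f=\Pi_qD=\sum_{t\ge1}f_t$, where $e^{|a|^2/2}f_t$ is a homogeneous polynomial of degree $t$. There is no term of degree zero, because $f\in\mathcal H_1$. By Cauchy's formula, $e^{a\cdot a/2}\Lambda_{\alpha p}(a)$ is an integral of exponentials $e^{a\cdot b}$ over a compact set of $b\in\mathbb C^d$. Hence $e^{a\cdot a/2}f(a)$ has exponential type, and $\tilde f=\sum_t(t-1)f_t$ belongs to $\mathcal H$.

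Suppose that $f\in\mathcal I_{q+1}$. The function $\tilde f$ is obtained from $f$ by a first-order differential operator, so $\tilde f\in\mathcal I_q$. It has no term of degree one. Therefore
$$\sum_t(t-1)\|f_t\|^2=\langle\tilde f,f\rangle=\langle\tilde f,D\rangle=0 .$$
Thus $f=f_1$ is a multiple of $D$. It vanishes on the circle, so $f=0$. This is impossible, because $D$ is not orthogonal to $(a_1^2+a_2^2-r^2)^qD\in\mathcal I_q$. $\blacksquare$

### A.4 Proof of part (i)

*The eigenvalue.* Lemma 2(a) gives $\sigma^2\prec\lambda_{\min}(\Phi)$. For $|\alpha|=j$, the vector $u=u_{\alpha1}$ satisfies $\|\Psi u\|\prec\sigma$ by (10). Also $1\prec\|u\|$, because $u^*V_{\alpha1}=1$. Hence $\lambda_{\min}(\Phi)\prec\sigma^2$.

*Reduction to the origin.* The $l$th row of $W(x)$ is $\Psi^+D_l(\cdot-m)$. Since $\|D_l(\cdot-m)-D_l\|\le C|m|\prec\eta$, this row differs from $\Psi^+D_l$ by $\prec\eta/\sigma$. By (10), the difference is negligible compared with $G$. We split
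$$D_l=(D_l-\Pi_jD_l)+\Pi_jD_l .$$

*The resolved part.* Let $\psi\in\mathcal J_j$ be fixed. Lemma 2(b) provides $u$ with $\|u\|\prec\eta^{1-j}$ and $\|\Psi u-\psi\|\prec\sigma\eta^{1-j}$. Together with Lemma 2(a), this gives
$$\|\Psi^+\psi\|\prec\eta^{1-j},\qquad\|\psi-\Psi\Psi^+\psi\|\prec\sigma\eta^{1-j}.\tag{17}$$
The last quantity tends to zero in probability by (10).

*The unresolved part.* For a fixed $f\in\mathcal I_j$, (13) and (14) give $\|f(x)\|\prec\eta^j$. Hence
$$\|\Psi^+f\|\prec\eta^j/\sigma^2.\tag{18}$$
This bound is attained for $f=\Pi_jD$. By Lemma 3, there is $\alpha$ with $|\alpha|=j$ and $f_{\alpha1}\ne0$. For $u=u_{\alpha1}$, biorthogonality gives $|u^*f(x)-\eta^jf_{\alpha1}|\prec\eta^{j+1}$. By the Cauchy–Schwarz inequality,
$$|u^*f(x)|^2\le(u^*\Phi u)\bigl(f(x)^*\Phi^{-1}f(x)\bigr)\le\|\Psi u\|^2\,\|f(x)\|\,\|\Psi^+f\|.$$
It follows that
$$\eta^j/\sigma^2\prec\|\Psi^+\Pi_jD\|.\tag{19}$$

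*The case $j\ge2$.* Here $G=e^{o(L)}\max\{\eta^{1-j},\eta^j/\sigma^2\}$, and $W^*$ is negligible by (2). The upper bound $\|W(x)\|\prec G$ follows from (17) and (18).

For the lower bound, let $\psi=\Pi_{j-1}D-\Pi_jD$. By Lemma 3, $\psi$ is a nonzero element of $\mathcal J_j\cap\mathcal I_{j-1}$. By (17), in probability,
$$(\Psi^+D)^*\psi(x)=\langle\Psi\Psi^+\psi,D\rangle\longrightarrow\langle\psi,D\rangle=\|\psi\|^2>0 .$$
Since $\|\psi(x)\|\prec\eta^{j-1}$, we obtain $\eta^{1-j}\prec\|\Psi^+D\|$. This suffices when $2s-j\tau\le(j-1)\tau$. Otherwise, (19) exceeds the first bound in (17) by a factor $e^{cL}$, and the triangle inequality gives $\eta^j/\sigma^2\prec\|\Psi^+D\|$. In both cases $G\prec\|W(x)\|$.

*The case $j=1$.* Here $G=e^{o(L)}\eta/\sigma^2$. Let $\Psi_0$ be the map of the exact ring. The proof of Lemma 2(a) applies to it, because $M$ then has only the block $\alpha=0$ and contains a full discrete Fourier matrix. Thus $\|\Psi_0^+\|\prec1/\sigma$. Also $\|\Psi_0-\Psi\|\prec\eta$.

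Apply (15) with $X=\Psi$ and $Y=\Psi_0$ to $\psi=D_l-\Pi_1D_l$. By (17),
$$\|\Psi_0^+\psi-\Psi^+\psi\|\prec\eta/\sigma .$$
Moreover, $\Psi_0^+\Pi_1D_l=0$, since $\Pi_1D_l$ vanishes on the ring. So the $l$th row of $W(x)-W^*$ equals $\Psi^+\Pi_1D_l$ up to an error $\prec\eta/\sigma$. The claim follows from (10), (18) and (19). $\blacksquare$

### A.5 Proof of part (ii)

Fix $\tau'\in(0,1/2)$ and let $j'=\lceil s(\tau')/\tau'\rceil\ge2$. By (5), $j'\to\infty$ as $\tau'\to0$. Let $n'$ be the largest integer with $(n'!)^{\tau'}\le\eta^{-2}$. Then $n'\to\infty$, and $n'\le n$ for large $n$ because $\tau=0$.

The sensors with indices $\lfloor ln/n'\rfloor$, $1\le l\le n'$, have nominal angles separated by at least $\pi/n'$. They satisfy (A1), (A2) and (3), with $n'$ and $\tau'$ in place of $n$ and $\tau$. Hence (17) holds for this subteam. The distance from $\psi=\Pi_{j'-1}D-\Pi_{j'}D$ to the span of its kernel functions therefore tends to zero in probability. The same is then true for the span of the whole team.

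Put $w=\Psi^+D(\cdot-m)$, whose real and imaginary parts are the first two rows of $W(x)$. Since $m\to0$, we get $w^*\psi(x)\to\|\psi\|^2$ as before. On the other hand, $\|\psi(x)\|\le C\sqrt n(\eta B)^{j'-1}$. With probability tending to one,
$$\|W(x)\|\ge c\,n^{-1/2}(\eta B)^{1-j'} .$$
By assumption, $n$ is at most a fixed power of $\eta^{-1}$ and $B=\eta^{-o(1)}$. Since $j'$ can be made arbitrarily large, (ii) follows. $\blacksquare$

## Appendix B: Proof of Thm. 2

By (A3), all eigenvalues of $A$ other than the simple eigenvalue $1$ have modulus at most $1-n^{-C}$. The gap at $1$ follows by bounding the Dirichlet form along paths, and the gap at $-1$ follows from the diagonal entries. Hence
$$\sum_{t\ge0}\bigl|[A^t]_{il}-1/n\bigr|\le n^C .$$

Put $\bar N=\frac1n\sum_lH_l^TE_l^{-1}H_l$. By (A4), its quadratic form is comparable to $\frac1n\sum_{\text{edges}}|u_i-u_l|^2$ with $u_1=0$. Since the graph is connected, its eigenvalues lie in $[n^{-C},n^C]$. Define
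$$Z=\frac1n\sum_{t<k}\sum_lH_l^TE_l^{-1}\epsilon_l(t)\ \sim\ \mathcal N(0,k\bar N/n).$$
In the solution of (8), the contribution of sensor $l$ in round $t$ has weight $[A^{k-1-t}]_{il}$. Comparing these weights with $1/n$ gives, for all $i$ and $k$,
$$\|\Omega_{i,k}-k\bar N\|\le n^C,\qquad\mathbb E\,|\omega_{i,k}-\Omega_{i,k}\vartheta-Z|^2\le n^C.\tag{20}$$

Now let $\eta=k^{-1/2}$, which satisfies (3). By (20), Chebyshev's inequality and a union bound,
$$\max_i\bigl|\Omega_{i,k}^{-1}\omega_{i,k}-\vartheta-(k\bar N)^{-1}Z\bigr|\prec\eta^2 .$$
Take an independent $e_0\sim\mathcal N(0,I_d)$ and set
$$e=\bigl(0,\ k^{-1/2}\bar N^{-1}Z\bigr)+(e_0,\dots,e_0).$$
This is a centered Gaussian vector whose covariance has eigenvalues in $[n^{-C},n^C]$. It satisfies (A1) and (A2) with $B$ a power of $n$.

Let $x=x^*+\eta e$. After a translation by $x_1^*+\eta e_0$, all the estimates $\hat x^i(k)$ are within $\prec\eta^2$ of $x$. Apply Lemma 2(c) to the estimate whose weights are farthest from $W(x)$, and move both centroids to the origin as in Sec. A.4. This gives
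$$\max_i\|W(\hat x^i(k))-W(x)\|\prec\eta/\sigma .$$
Hence $\|\widehat W(k)-W(x)\|\prec\eta/\sigma$, which is negligible by (10). Thm. 1(i) completes the proof. $\blacksquare$

## Appendix C: Proof of Thm. 3

**Lemma 4.** *Fix $R_0,\varepsilon>0$. Uniformly over $w\in\mathbb R^n$ with $\max_i|w_i|=1$, the Lebesgue measure of*
$$\bigl\{y:\ |y|\le R_0,\ |w^Th(y)|<e^{-\varepsilon L}\bigr\}$$
*tends to zero as $n\to\infty$.*

**Proof.** Rotate and relabel so that $|w_n|=1$, where $x_n^*=(r,0,\dots,0)$. Write $y=(t,y')$. Discard the $y'$ with $|y'|<1/n$, and those for which the line $\mathbb R\times\{y'\}$ meets a sensor. The discarded set has vanishing measure.

Fix any other $y'$ with $|y'|\le R_0$. Then $|x_i^*-y|=|t-\beta_i|$ for bounded nonreal numbers $\beta_i$, with $\operatorname{Re}\beta_i=r\cos(2\pi i/n)$ and $\operatorname{Im}\beta_n=|y'|$. The function $U(t)=w^Th(t,y')$ has derivative
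$$U'(t)=-c_1\sum_i\frac{w_i\,(t-\operatorname{Re}\beta_i)}{(t-\beta_i)(t-\bar\beta_i)}=\frac{P(t)}{\prod_i(t-\beta_i)(t-\bar\beta_i)},$$
where $\deg P<2n$. Using $\prod_{i<n}(1-\cos(2\pi i/n))=n^22^{1-n}$, we get
$$|P(\beta_n)|=|c_1|\,|y'|\prod_{i<n}|\beta_n-\beta_i|\,|\beta_n-\bar\beta_i|\ge e^{-Cn}.$$

For each root $b$ of $P$ and $|t|\le R_0$, we have $|\beta_n-b|/|t-b|\le1+C/|t-b|$. The logarithm of the right side has integral at most $C$ over $[-R_0,R_0]$, uniformly in $b$. The denominator of $U'$ is at most $e^{Cn}$ on this interval. Summing over the roots gives
$$\int_{-R_0}^{R_0}\log^+\frac1{|U'(t)|}\,dt\le Cn .$$

Thus the set where $|U'|<e^{-\varepsilon L/2}$ has length at most $Cn/(\varepsilon L)$, which tends to zero. Since $U'$ is a nonconstant rational function of degree at most $2n$, the complementary set consists of $O(n)$ intervals. On each of them $U$ is monotone, and $|U|<e^{-\varepsilon L}$ holds on a length of at most $2e^{-\varepsilon L/2}$. Integrating over $y'$ proves the lemma. $\blacksquare$

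Let $\eta=k^{-1/2}$ and $\Delta=\widehat W(k)-W^*$, and let $\bar v$ be the vector of averaged signal noises. Then
$$\hat g(k)-g_\infty=\Delta\,h(y)+\widehat W(k)\,\bar v .$$
By Thm. 2, $G\prec\|\Delta\|\prec G$. By (A5), $\|\bar v\|\prec\eta$. The second term is therefore $\prec\eta(G+1)$, which is negligible compared with $G$ by (10).

As in the proof of Thm. 4, $\|h(y)\|\prec1$. Hence $|\Delta h(y)|\prec G$.

For the lower bound, note that $\Delta$ is independent of $y$. Condition on $\Delta$ and apply Lemma 4 to the normalized row containing its largest entry in modulus. The law of $y$ is fixed and absolutely continuous, so sets of vanishing Lebesgue measure have uniformly vanishing probability. Letting $R_0\to\infty$ after $n\to\infty$ gives $\|\Delta\|\prec|\Delta h(y)|$. Thus $G\prec|\hat g(k)-g_\infty|\prec G$. $\blacksquare$
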